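# Stability of exact interpolation by normalized exponential neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cao, Zhang and He introduced feedforward networks whose hidden units are normalized exponentials of the distances to the nodes. We ask how much the exact interpolation network can amplify its data when neither the nodes nor the shape parameter is restricted. On the line there is no amplification. In $\mathbb R^d$, $d\ge2$, the worst amplification with $n+1$ nodes is finite but superlinear in $n$, and its growth exponent is $2-\sin\frac{\pi}{d+1}$ up to an error smaller than $5^{-d/2}$. For example, the exponent lies in $[1.279,1.293]$ for $d=3$ and in $[1.498,1.5]$ for $d=5$. As a consequence we obtain a Jackson-type inequality for exact interpolation networks that does not involve the separation of the nodes.

*Keywords:* Neural networks; Exact interpolation; Lebesgue constant; Scattered data

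## 1. Background and motivation

We write $|x|$ for the Euclidean norm and $B(x,r)$ for an open ball in $\mathbb R^d$. Let $X=\{x_0,\dots,x_n\}\subset\mathbb R^d$ consist of distinct nodes, let $f_0,\dots,f_n$ be real data, and let $A>0$. Put

$$D(x)=\sum_{i=0}^n e^{-A|x-x_i|},\qquad g_j(x)=\frac{e^{-A|x-x_j|}}{D(x)} .$$

The *approximate interpolation network* is $N_a=\sum_j f_jg_j$. The *exact interpolation network* is the combination $N_e=\sum_j c_jg_j$ with $N_e(x_i)=f_i$ for all $i$. It exists and is unique for every $A>0$, because the matrix $(e^{-A|x_i-x_j|})$ is positive definite. Its sensitivity to the data is measured by the Lebesgue constant

$$\Lambda(X,A)=\sup\big\{|N_e(x)|:\ x\in\mathbb R^d,\ \max_j|f_j|\le1\big\}.$$

Let $\Lambda_n(d)$ be the supremum of $\Lambda(X,A)$ over all $A>0$ and all sets of $n+1$ nodes in $\mathbb R^d$.

These networks were introduced by Cao, Zhang and He [1], following work of Llanas and Sainz [2] on sigmoidal networks. With $t=\min_{i\ne j}|x_i-x_j|$, Theorem 2 of [1] gives

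$$|N_e(x)-N_a(x)|\le \frac{2ne^{-At}}{1-2ne^{-At}}\sum_j|f_j|\qquad\text{if } 2ne^{-At}<1. \tag{1}$$

A single pair of close nodes makes this estimate unavailable. When two nodes merge, the coefficients $c_j$ become unbounded for bounded data. For Gaussian units the output becomes unbounded too, already with two nodes.

For kernel interpolation without normalization, De Marchi and Schaback [3] bounded the Lebesgue constants of kernels of finite smoothness by $O(\sqrt n)$. Uniform bounds were obtained by Hangelbroek, Narcowich and Ward [4] on compact manifolds, by Bejancu [5] on lattices, and by Ehring, Vogel and Haasdonk [6] on intervals. De Marchi and Wendland [7] studied a different normalization, in which one divides by the interpolant of the constant $1$. All these results assume quasi-uniform nodes. Two questions therefore remain, and we have not found them in the literature:

1. Is $\Lambda_n(d)$ finite?
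2. If so, how does it grow with $n$, and how does the growth depend on $d$?

Section 2 describes the answers. Section 3 contains estimates for Lagrange functions. The upper and lower bounds are proved in Sections 4 and 5, and their exponents are compared in Section 6. Section 7 concludes.

## 2. The main results

The case $d=1$ is elementary. Between consecutive nodes, every network is a linear fractional function of $e^{2Ax}$ with positive denominator, so it is monotone there. It is constant on each of the two unbounded intervals. Hence $\Lambda_n(1)=1$.

From now on $d\ge2$, and

$$m=\frac{d+1}{2},\qquad \beta=\beta_d=\sin\frac{\pi}{d+1}.$$

Using principal powers, define

$$\Phi(b,\eta)=\operatorname{Re}\sum_{s=1,3,5,\dots}\big(1+(s\eta+ib)^2\big)^{-m},$$

$$\beta_d^*=\inf\{b\in(0,1):\ \Phi(b,\eta)<0\text{ for some }\eta>0\}.$$

Theorem 1 in Section 4 and Theorem 2 in Section 5 show that, for every $\varepsilon>0$ and $n\ge2$,

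$$c(d,\varepsilon)\,n^{2-\beta_d^*-\varepsilon}\ \le\ \Lambda_n(d)\ \le\ C(d)\,n^{2-\beta_d}(\ln n)^d. \tag{2}$$

Theorem 3 in Section 6 shows that

$$\beta_d\le\beta_d^*<\min\{1,\ \beta_d+5^{-d/2}\}. \tag{3}$$

Thus the growth exponent lies strictly between $1$ and $2$ in every dimension $d\ge2$, and it is determined up to an error exponentially small in $d$. We do not close this last gap.

The upper bound holds in a stronger form, with $n$ replaced by

$$\kappa=\max_j D(x_j)\in[1,n+1].$$

This is the reciprocal of the smallest diagonal entry of the interpolation matrix $(g_j(x_i))$. The diagonal dominance used in [1] is the condition $\kappa<2$.

The superlinear growth is caused by the normalization. Without the denominator $D$, the Lebesgue constant is at most $2(n+1)$, by Lemma 2 below. The extra power appears because $D$ can decay as fast as the kernel, while the Lagrange functions can decay more slowly.

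## 3. Lagrange functions at arbitrary nodes

Since $\Lambda(X,A)=\Lambda(AX,1)$, we take $A=1$ unless stated otherwise. In Sections 3 and 4, $c$ and $C$ denote positive constants depending only on $d$.

Let $K(x)=e^{-|x|}$. With $\hat f(\xi)=\int f(y)e^{-i\xi\cdot y}dy$, we have $\hat K(\xi)=k_d(1+|\xi|^2)^{-m}$ for a constant $k_d>0$. The Sobolev space $H^s$ has the norm

$$\|f\|_s^2=(2\pi)^{-d}\int(1+|\xi|^2)^s|\hat f(\xi)|^2d\xi .$$

For a finite real measure $\mu$,

$$\iint K(y-z)\,d\mu(y)\,d\mu(z)=k_d\|\mu\|_{-m}^2,\qquad \|K*\mu\|_{s+2m}=k_d\|\mu\|_s .$$

Pairing $u\in H^m$ with $\delta_y$ and with $\delta_y-\delta_0$ gives

$$|u(y)|\le C\|u\|_m,\qquad |u(y)-u(0)|\le C|y|^{1/2}\|u\|_m. \tag{4}$$

Let $\ell_j$ be the function in the span of the $K(\cdot-x_i)$ with $\ell_j(x_i)=\delta_{ij}$. The product $DN_e$ belongs to this span, so $DN_e=\sum_j f_jD(x_j)\ell_j$. Therefore

$$\Lambda(X,1)=\sup_x\ \sum_{j=0}^n\frac{D(x_j)}{D(x)}\,|\ell_j(x)|. \tag{5}$$

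We first record an inequality of Hardy type.

**Lemma 1.** *If $u\in H^m$ and $u(0)=0$, then $\big\|u/|\cdot|\big\|_{m-1}\le C\|u\|_m$.*

**Proof.** By density we may assume that $u$ is a Schwartz function. The $L^2$ norm of $u/|\cdot|$ is at most $C\|u\|_m$, by (4) and $d\ge2$.

It remains to bound the norm in the homogeneous space $\dot H^s$, where $s=m-1=(d-1)/2$. We have

$$\frac{u(y)}{|y|}=\sum_{k=1}^d\frac{y_k}{|y|}\int_0^1(\partial_ku)(ry)\,dr .$$

Since $\|v(r\,\cdot)\|_{\dot H^s}=r^{-1/2}\|v\|_{\dot H^s}$, each integral has $\dot H^s$ norm at most $2\|u\|_m$. By a theorem of Stein [8], the Riesz transforms are bounded on $L^2(|\xi|^{2s}d\xi)$ when $|s|<d/2$. On taking Fourier transforms, this says that multiplication by $y_k/|y|$ is bounded on $\dot H^s$. $\square$

The next proof tests an equation against its solution divided by $|y|$. This is the weighted positivity method that Mayboroda and Maz'ya [9] used for polyharmonic equations in arbitrary domains. We verify the positivity directly for the kernel $K$.

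**Lemma 2.** *For every $X$ and every $j$, we have $\sup_x|\ell_j(x)|\le2$ and $\|\ell_j\|_{m-1}\le C$.*

**Proof.** Call a kernel *positive* if it is positive semidefinite. Sums, products and pointwise limits of positive kernels are positive. The kernel $G(y,z)=|y|+|z|-|y-z|$ is positive [10]. Hence so is $E-1$, where

$$E=\frac{e^G-1}{G}=\sum_{k\ge0}\frac{G^k}{(k+1)!}.$$

For $y,z\ne0$ put

$$Q=\frac G2\Big(\frac1{|y|}+\frac1{|z|}\Big),\qquad U=\frac{2|y||z|}{(|y|+|z|)^2},\qquad V=1+\frac{y\cdot z}{|y||z|}.$$

The kernel $V-1$ is positive. So is $U$, because $(|y|+|z|)^{-2}=\int_0^\infty re^{-r|y|}e^{-r|z|}dr$. From $|y-z|^2=(|y|+|z|)^2(1-UV)$ we get

$$Q=\frac{1-\sqrt{1-UV}}{U}=\frac V2+\sum_{k\ge2}\alpha_kU^{k-1}V^k,\qquad \alpha_k>0 .$$

The series converges since $0\le UV\le1$. Thus $Q-\frac12$ is positive, and so is

$$QE-\tfrac12=(Q-\tfrac12)E+\tfrac12(E-1). \tag{6}$$

Assume that $j=0$ and $x_0=0$. For a finite real measure $\sigma$ with no atom at $0$, set

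$$\lambda_i=\int\ell_i\,d\sigma,\qquad \mu=\sigma-\sum_i\lambda_i\delta_{x_i},\qquad u=K*\mu .$$

Since $K(\cdot-x_k)=\sum_iK(x_i-x_k)\ell_i$, the function $u$ vanishes on $X$. Equivalently, $\mu$ is the component of $\sigma$ orthogonal in $H^{-m}$ to all the $\delta_{x_i}$.

Let $\mu'=\mu+\lambda_0\delta_0$. The equation $u(0)=0$ reads $\lambda_0=\int e^{-|z|}d\mu'(z)$. It follows that

$$u(y)=\int e^{-|y|-|z|}\big(e^{G(y,z)}-1\big)\,d\mu'(z).$$

Divide by $|y|$, integrate against $\mu'$, and symmetrize in $y$ and $z$. The kernels involved are bounded, and continuous for $y,z\ne0$. Using $u|_X=0$ and (6), we obtain

$$\int\frac{u(y)}{|y|}\,d\sigma(y)=\iint e^{-|y|-|z|}\,QE\;d\mu'\,d\mu'\ \ge\ \frac{\lambda_0^2}{2}. \tag{7}$$

First take $\sigma=\delta_x$ with $x\ne0$. Then

$$u(x)=k_d\|\mu\|_{-m}^2\le k_d\|\delta_x-\delta_0\|_{-m}^2=2-2e^{-|x|}\le2|x|,$$

so (7) gives $\ell_0(x)^2\le4$.

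Next take $d\sigma=\varphi\,dy$ with $\varphi$ a real Schwartz function. Then $\|u\|_m\le k_d\|\varphi\|_{-m}$. By (7) and Lemma 1,

$$\Big(\int\ell_0\varphi\Big)^2\le C\|u\|_m\|\varphi\|_{1-m}\le C\|\varphi\|_{1-m}^2 .$$

The second assertion follows by duality. $\square$

We now use exponential weights, in the manner of Combes and Thomas [11]. For higher order heat kernels this method also produces a constant involving a sine; see Barbatis and Davies [12]. Because of the denominator in (5), we need an estimate that decays at the full rate of $K$ as $x$ moves away from the nodes.

Fix a maximal subset $Z\subset X$ whose points have mutual distances at least $1$.

**Lemma 3.** *For $0<b<\beta$, every $j$ and every $x\in\mathbb R^d$,*

$$|\ell_j(x)|\le\frac{C}{\beta-b}\sum_{z\in Z}e^{-|x-z|-b|z-x_j|}.$$

**Proof.** Assume $x_j=0$ and write $\ell=\ell_j=K*a$, where $a$ is a measure on $X$. By Lemma 2, $\|a\|_{-m-1}\le C$.

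For a unit vector $\theta$ let $w(y)=e^{b\theta\cdot y}$ and $K_w=wK$. By analytic continuation,

$$\hat K_w=k_dP^{-m},\qquad P(\xi)=1-b^2+|\xi|^2+2ib\,\theta\cdot\xi .$$

Since $b^2<3/4$, both $\operatorname{Re}P$ and $|P|$ are comparable to $1+|\xi|^2$. Moreover,

$$|\tan\arg P|\le\frac{2b|\xi|}{1-b^2+|\xi|^2}\le\frac{b}{\sqrt{1-b^2}},\qquad\text{so}\qquad |\arg P|\le\arcsin b. \tag{8}$$

As $m\arcsin\beta=\pi/2$, we have $\cos(m\arcsin b)\ge c(\beta-b)$. Therefore

$$\operatorname{Re}\hat K_w\ge c(\beta-b)\hat K,\qquad |\hat K_w|\le C\hat K,\qquad |\hat K_w-\hat K|\le C(1+|\xi|^2)^{-m-1/2}. \tag{9}$$

The last bound follows by integrating the derivative of $p\mapsto p^{-m}$ along the segment from $1+|\xi|^2$ to $P$.

Put $\nu=(w-1)a$. Since $w\ell=K_w*(wa)$,

$$(w-1)\ell=K_w*\nu+(K_w-K)*a. \tag{10}$$

The left side vanishes on all of $X$, because $w(0)=1$. Integrating (10) against $\nu$ and using (9), we find

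$$c(\beta-b)\|\nu\|_{-m}^2\le\|(K_w-K)*a\|_m\|\nu\|_{-m}\le C\|a\|_{-m-1}\|\nu\|_{-m}.$$

Hence $\|\nu\|_{-m}\le C/(\beta-b)$. Together with (9) and (10), this gives

$$\|wa\|_{-m-1}+\|(w-1)\ell\|_m\le\frac C{\beta-b}, \tag{11}$$

uniformly in $\theta$.

*Case a: $|x-z|<3$ for some $z\in Z$.* Choose $\theta$ with $\theta\cdot x=|x|$. By (4), (11) and $|\ell|\le2$,

$$|\ell(x)|\le \frac{C}{\beta-b}\,e^{-b|x|}.$$

This suffices, since $e^{-b|x|}\le e^6e^{-|x-z|-b|z|}$.

*Case b: $|x-z|\ge3$ for all $z\in Z$.* The balls $B(z,1)$ cover $X$, and the balls $B(z,2)$ have bounded overlap. Choose smooth functions $\psi_z$ supported in $B(z,2)$, with $\sum_z\psi_z=1$ on $X$ and with derivatives up to order $d+2$ bounded by $C$. Let $w_z$ be the weight corresponding to a unit vector $\theta$ with $\theta\cdot z=|z|$. Then

$$\ell(x)=\sum_{z\in Z}\int \frac{\psi_z(y)K(x-y)}{w_z(y)}\,d(w_za)(y).$$

On $B(z,2)$ we have $|x-y|\ge1$. So the integrand is smooth, and its $H^{m+1}$ norm is at most $Ce^{-|x-z|-b|z|}$. Applying (11) to each term proves the lemma. $\square$

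## 4. Upper estimate for exact interpolation networks

**Theorem 1.** *For every finite $X\subset\mathbb R^d$ and every $A>0$,*

$$\Lambda(X,A)\le C\,\kappa^{2-\beta_d}(1+\ln\kappa)^d .$$

**Proof.** Take $A=1$, and put $R=\ln\kappa$ and $b=\beta-\beta/(2+2R)$. Then $\beta/2\le b<\beta<1$. By (5) and Lemma 3, it is enough to estimate

$$\frac{C(1+R)\,\kappa}{D(x)}\,(I_1+I_2).$$

Here $I_1$ is the sum of $e^{-|x-z|-b|z-x_j|}$ over the pairs $(j,z)$ with $|z-x_j|\le R$, and $I_2$ is the sum over the other pairs.

In $I_1$ we use $e^{-|x-z|}\le e^{-|x-x_j|}e^{|z-x_j|}$. A shell of radius $r$ and width $1$ contains at most $C(1+r)^{d-1}$ points of $Z$. Hence

$$I_1\le\sum_je^{-|x-x_j|}\sum_{z:\,|z-x_j|\le R}e^{(1-b)|z-x_j|}\le CD(x)(1+R)^{d-1}\kappa^{1-b}.$$

By the definition of $\kappa$, a unit ball contains at most $e^2\kappa$ nodes. Such a shell therefore contains at most $C\kappa(1+r)^{d-1}$ nodes. Since $Z\subset X$,

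$$I_2=\sum_{z}e^{-|x-z|}\sum_{j:\,|z-x_j|>R}e^{-b|z-x_j|}\le CD(x)(1+R)^{d-1}\kappa^{1-b}.$$

Thus $\Lambda(X,1)\le C(1+R)^d\kappa^{2-b}$. Finally, $\kappa^{\beta-b}\le e^{1/2}$. $\square$

Theorem 1 yields a counterpart of (1), and a Jackson-type inequality, in which $t$ does not appear.

**Corollary 1.** *Let $\Omega\supset X$ be compact and convex, let $f\in C(\Omega)$ have modulus of continuity $\omega(f,\cdot)$, and let $f_j=f(x_j)$. Put $h=\max_{x\in\Omega}\operatorname{dist}(x,X)$ and $\tau=\ln(n+1)/A$. For every $A>0$ and $n\ge2$, we have on $\Omega$*

$$|N_e-N_a|\le Cn^{2-\beta_d}(\ln n)^d\,\omega(f,\tau),$$

$$|f-N_e|\le2\omega(f,h+\tau)+Cn^{2-\beta_d}(\ln n)^d\,\omega(f,\tau).$$

**Proof.** Let $r=\operatorname{dist}(x,X)$. Jensen's inequality gives

$$\exp\Big(A\sum_jg_j(x)|x-x_j|\Big)\le\frac{n+1}{D(x)}\le(n+1)e^{Ar}.$$

So $\sum_jg_j(x)|x-x_j|\le r+\tau$. Using $|f(x)-f(y)|\le(1+|x-y|/\delta)\,\omega(f,\delta)$ with $\delta=r+\tau$, we get

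$$|f(x)-N_a(x)|\le2\omega(f,r+\tau).$$

Now $N_e-N_a$ is the exact network for the data $f_j-N_a(x_j)$, and these are bounded by $2\omega(f,\tau)$. Both claims follow from Theorem 1. $\square$

For example, if $f$ is Lipschitz and $A\ge n^2/h$, the error of $N_e$ is $O(h)$ however close the nodes are.

## 5. Construction of unstable interpolation networks

For a finite set $S$, write $\ell_s^S$ for its Lagrange function at $s\in S$. The construction has two steps. We first find a Lagrange function that decays more slowly than $K$. We then replace its node by a cluster, each node of which carries on average a comparable weight.

The first step uses an alternating exponential solution of the homogeneous interpolation problem on a lattice. It is the analogue of Schoenberg's eigensplines [13].

**Lemma 4.** *Let $\beta_d^*<b<1$. There is a lattice $\Gamma\subset\mathbb R^d$ such that, for all large $L$, the set $Y=\{\gamma\in\Gamma:0<|\gamma|\le L\}$ contains a point $y$ with*

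$$|\ell_y^Y(0)|\,e^{|y|}\ge e^{(1-b)L}.$$

**Proof.** Choose $b_1\in(0,b)$ and $\eta>0$ with $\Phi(b_1,\eta)<0$. Let $\Gamma=(\pi/\eta)\mathbb Z\times\delta\mathbb Z^{d-1}$, and for $0\le r<1$ put

$$F(r)=\sum_{\gamma\in\Gamma}e^{(r+i\eta)\gamma_1}K(\gamma).$$

The function $F$ is continuous, and it is real because $e^{i\eta\gamma_1}=\pm1$. The summand, as a function on $\mathbb R^d$, and its Fourier transform are continuous and $O((1+|\cdot|)^{-d-1})$. So Poisson summation applies and gives

$$F(r)=\frac{k_d\,\eta}{\pi\delta^{d-1}}\sum_{s\in2\mathbb Z+1}\ \sum_{k\in\mathbb Z^{d-1}}\Big(1+(s\eta+ir)^2+\frac{4\pi^2|k|^2}{\delta^2}\Big)^{-m}.$$

In particular $F(0)>0$. At $r=b_1$, the terms with $k=0$ add up to $2\Phi(b_1,\eta)<0$. The sum of the other terms tends to $0$ as $\delta\to0$, by dominated convergence. Fix $\delta$ so small that $F(b_1)<0$. Then $F(b_0)=0$ for some $b_0\in(0,b_1)$. In the rest of this section, constants may also depend on $\Gamma$ and $b_0$.

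Put $\chi(\gamma)=e^{(b_0+i\eta)\gamma_1}$. For every $\gamma'\in\Gamma$,

$$\sum_{\gamma\in\Gamma}K(\gamma-\gamma')\chi(\gamma)=\chi(\gamma')F(b_0)=0. \tag{12}$$

Let

$$\mu=\delta_0-\sum_{y\in Y}\ell_y^Y(0)\delta_y,\qquad u=K*\mu,\qquad W=1+\sum_{y\in Y}|\ell_y^Y(0)|e^{|y|}.$$

Then $u=0$ on $Y$, and $|u(x)|\le We^{-|x|}$ for all $x$.

Fix a smooth function $\psi$ of compact support with $\psi(0)=1$ and $\psi=0$ on $\Gamma\setminus\{0\}$. Then $1=\int\psi\,d\mu\le\|\psi\|_m\|\mu\|_{-m}$. Hence $u(0)=k_d\|\mu\|_{-m}^2\ge c$, independently of $L$.

By (12), $\sum_{\gamma\in\Gamma}u(\gamma)\chi(\gamma)=0$. Therefore

$$c\le u(0)=-\sum_{|\gamma|>L}u(\gamma)\chi(\gamma)\le W\sum_{|\gamma|>L}e^{-(1-b_0)|\gamma|}\le CWL^{d-1}e^{-(1-b_0)L}.$$

The set $Y$ has at most $CL^d$ points. So for large $L$ some $y\in Y$ satisfies

$$|\ell_y^Y(0)|e^{|y|}\ge cL^{1-2d}e^{(1-b_0)L}.$$

Since $b_0<b$, the lemma follows. $\square$

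The second step needs two independent directions, and has no analogue on the line.

**Lemma 5.** *Let $Y$ be finite, $x\notin Y$, $y\in Y$, $r>0$, and let $M\ge2$ be an integer. One can add exactly $M$ points of $B(y,r)$ to $Y$ so that the resulting set $X$ satisfies*

$$\sum_{z\in X\cap B(y,r)}|\ell_z^X(x)|\ge\frac M8\,|\ell_y^Y(x)|.$$

**Proof.** For a finite set $S\not\ni x$ and $s\in S$, call $\lambda_s=\ell_s^S(x)$ the *weight* of $s$. The weights are the unique solution of

$$\sum_{s'\in S}\lambda_{s'}K(s-s')=K(s-x),\qquad s\in S. \tag{13}$$

The function

$$R_s=K(\cdot-x)-\sum_{s'\ne s}\lambda_{s'}K(\cdot-s')$$

is smooth near $s$. Call $v_s=\partial_1R_s(s)$ the *slope* of $s$.

Suppose we add to $S$ a fixed number of points of the form $s+\varepsilon e$, with $s\in S$ and $e\ne0$ fixed. Each $s$ is then replaced by a cluster. By Lemma 2 the new weights are bounded, so they converge along some sequence $\varepsilon\to0$. All limits below are taken along such a sequence.

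Passing to the limit in (13) shows that the total weight of the cluster of $s$ tends to $\lambda_s$. Let $R_s^\varepsilon$ be $K(\cdot-x)$ minus the contributions of all the other clusters. It follows that $R_s^\varepsilon\to R_s$ in $C^1$ near $s$. We apply this to two operations, where $e_1,e_2$ are the first two coordinate vectors.

*Doubling.* Add $s+\varepsilon e_1$ for each $s$ in a chosen subset of $S$. Let $p_\varepsilon\to p$ and $q_\varepsilon\to q$ be the weights of $s$ and $s+\varepsilon e_1$. The equations (13) at these two points are

$$R_s^\varepsilon(s)=p_\varepsilon+e^{-\varepsilon}q_\varepsilon,\qquad R_s^\varepsilon(s+\varepsilon e_1)=e^{-\varepsilon}p_\varepsilon+q_\varepsilon .$$

Subtracting and dividing by $\varepsilon$ gives the second of the relations

$$p+q=\lambda_s,\qquad q-p=v_s. \tag{14}$$

The slopes of the two points tend to $v_s-q=-p$ and $v_s+p=q$, respectively.

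*Forming a row.* Add $s+k\varepsilon e_2$ for $1\le k<J$. The partial derivative $\partial_1K$ vanishes at nonzero multiples of $e_2$. So the slopes of all $J$ points of the row tend to $v_s$.

Now let $\lambda=\ell_y^Y(x)$, which we may assume is nonzero. We perform three operations in turn, fixing a sufficiently small $\varepsilon$ each time.

1. Double $y$. By (14), $\max(|p|,|q|)\ge|\lambda|/2$, so one of the two points has slope of modulus greater than $2|\lambda|/5$.
2. Form a row of $\lceil M/2\rceil$ points at that point. All of them have slopes of modulus greater than $2|\lambda|/5$.
3. Double $\lfloor M/2\rfloor$ points of the row. By (14), the absolute weights of each pair add up to more than $2|\lambda|/5$.

Exactly $M$ points have been added, and $\frac25\lfloor M/2\rfloor\ge M/8$. $\square$

**Theorem 2.** *For every $b\in(\beta_d^*,1)$ there is $c=c(d,b)>0$ such that $\Lambda_n(d)\ge c\,n^{2-b}$ for all $n\ge1$.*

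**Proof.** Since $\Lambda_n(d)\ge1$, we may assume that $n$ is large. Take $Y$ and $y$ from Lemma 4 with $L=\ln n$. As $\#Y=O((\ln n)^d)$, the number $M=n+1-\#Y$ lies in $[n/2,n]$. Lemma 5, with $x=0$ and $r=1/2$, gives a set $X$ of $n+1$ nodes.

For $z\in X\cap B(y,1/2)$ we have $D(z)\ge M/e$. Since $ne^{-|y|}\ge1$,

$$D(0)\le\sum_{\gamma\in\Gamma}e^{-|\gamma|}+Me^{1/2-|y|}\le Cne^{-|y|}.$$

Taking $x=0$ in (5), we obtain

$$\Lambda(X,1)\ge c\,e^{|y|}\sum_{z\in X\cap B(y,1/2)}|\ell_z^X(0)|\ge c\,n\,e^{|y|}\,|\ell_y^Y(0)|\ge c\,n^{2-b}.\qquad\square$$

**Remark.** After rescaling, these nodes lie in the unit ball and $A=1+\ln n$. The large value is attained at the centre of the ball.

Some growth of $A$ is necessary for superlinear amplification. Indeed, let $A=1$ and $\operatorname{diam}X\le L$. Then $\#Z\le C(1+L)^d$, and $D(x)\ge(n+1)e^{-L}e^{-|x-z|}$ for $z\in Z$. So (5) and Lemma 3 give $\Lambda(X,1)\le C(d,L)\,n$. Conversely, Lemma 5 with $Y=\{y\}$ and $x$ close to $y$ gives $\Lambda(X,1)\ge cn$. Hence the worst case has exact order $n$ when $A\operatorname{diam}X$ is bounded.

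## 6. The relation between the two exponents, with numerical values

**Theorem 3.** *For every $d\ge2$, we have $\beta_d\le\beta_d^*<\min\{1,\beta_d+5^{-d/2}\}$.*

**Proof.** If $b<\beta_d$, every term of $\Phi(b,\eta)$ has positive real part, by (8). This proves the first inequality.

For the second, take $b=\sin\phi$ and $\eta=\cos\phi$ with $0<\phi<\pi/2$. Then

$$1+(s\eta+ib)^2=2z_s\cos\phi,\qquad z_s=\frac{1+s^2}{2}\cos\phi+is\sin\phi ,$$

and $z_1=e^{i\phi}$. Since $\Phi$ is continuous in $b$, we have $\beta_d^*<\sin\phi$ whenever

$$T(\phi):=\sum_{s=3,5,\dots}\operatorname{Re}z_s^{-m}<-\cos m\phi. \tag{15}$$

*Case a: $d\ge3$.* Here $m\ge2$. Define $\phi$ by $m\phi=\pi/2+4\cdot5^{-m}$, so that $m\phi<1.74$. The concavity of $\ln\cos$ gives $\cos^m\phi\ge\cos^2(0.87)>0.41$. Hence

$$T(\phi)\le(5\cos\phi)^{-m}\sum_{s=3,5,\dots}\Big(\frac{10}{1+s^2}\Big)^2\le\frac{5^{-m}}{0.41}\Big(1+50\int_4^\infty\frac{ds}{s^4}\Big)<3.1\cdot5^{-m}.$$

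On the other hand, $-\cos m\phi=\sin(4\cdot5^{-m})>3.9\cdot5^{-m}$. So (15) holds, and

$$\beta_d^*<\sin\phi\le\beta_d+\frac4m\,5^{-m}<\beta_d+5^{-d/2}.$$

*Case b: $d=2$.* In any dimension, convexity shows that the terms of $T(\phi)$ with $s\ge11$ contribute at most

$$\Big(\frac2{\cos\phi}\Big)^m\cdot\frac12\int_{10}^\infty\frac{ds}{s^{d+1}}=\frac{(2/\cos\phi)^m}{2d\cdot10^d}. \tag{16}$$

Take $\sin\phi=0.91$. The terms with $s=3,5,7,9$ are less than $0.030$, $0.027$, $0.017$ and $0.010$, and (16) is less than $0.027$. Thus $T(\phi)<0.111$, whereas $-\cos\frac32\phi>0.143$. Hence $\beta_2^*<0.91$, which suffices. $\square$

The same check, using four terms and the bound (16), gives Table 1. The last two columns bound every limit point of $\ln\Lambda_n(d)/\ln n$ from below and above.

**Table 1.** Growth exponent of $\Lambda_n(d)$.

| $d$ | $\sin\phi$ | $T(\phi)<$ | $-\cos m\phi>$ | Lower exponent | Upper exponent |
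|---|---|---|---|---|---|
| 2 | 0.910 | 0.111 | 0.143 | 1.090 | 1.134 |
| 3 | 0.721 | 0.0391 | 0.0396 | 1.279 | 1.293 |
| 4 | 0.593 | 0.0153 | 0.0161 | 1.407 | 1.413 |
| 5 | 0.502 | 0.0063 | 0.0069 | 1.498 | 1.500 |

## 7. Conclusion

The exact interpolation networks of [1] have bounded output even when nodes merge and the coefficients diverge. Their Lebesgue constant is controlled by the dimension and the smallest diagonal entry of the interpolation matrix. In dimension at least two, normalization raises the worst case from linear growth in $n$ to a higher power, whose exponent is within $5^{-d/2}$ of $2-\sin\frac{\pi}{d+1}$.

We have not proved that $\ln\Lambda_n(d)/\ln n$ converges. We expect that its limit is $2-\beta_d^*$, which would mean that nodes on equally spaced parallel hyperplanes, together with one cluster, give the worst exponent.
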